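# Guided Covers Characterize Polynomial Query Learnability of Rooted Unary Conjunctive Queries under Horn Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funk, Jung, and Lutz learn queries under description logic ontologies by means of guided generalizations, and ask how far this method extends. We determine its reach for rooted unary conjunctive queries (CQs), counting the size of the learner's queries but not its running time. We relax guided generalizations to *guided covers* and prove that these CQs are polynomial query learnable if and only if guided covers of polynomial size exist. This holds for every class of $\mathcal{ELIF}$ ontologies in normal form, also with inclusions between non-functional roles, when queries may use symbols outside the ontology. The main ingredient is a lower bound that turns the absence of small covers into hardness for every learner. As an application, guided CQ-generalizations require exponential size under a fixed *DL-Lite*$^{\mathcal H}$ ontology. Learnability fails under that ontology, and also under *DL-Lite*$^{\mathcal H}$ ontologies whose depth grows arbitrarily slowly.

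**Keywords.** Exact Learning, Guided Generalizations, Conjunctive Queries, Lower Bounds

## 1. Introduction

Angluin's framework of exact learning [1] has been applied both to description logic ontologies [2] and to queries posed in their presence. Without an ontology, conjunctive queries (CQs) are polynomial time learnable [3, 4]. A restricted class of CQs remains so under $\mathcal{EL}^r$ ontologies, whereas even polynomial query learnability fails under $\mathcal{ELI}$ ontologies [5]. The tree-shaped $\mathcal{ELI}$ queries are polynomial time learnable under *DL-Lite*$^{\mathcal H}$ [6] and *DL-Lite*$^{\mathcal F-}_{horn}$ ontologies [7], see also [8]. In this paper, we ask which property of an ontology decides whether CQs can be learned.

The setting is as follows. Learner and oracle share an ontology $\mathcal O$ and a finite signature $\Sigma\supseteq\mathsf{sig}(\mathcal O)$, and the oracle holds a target $q_T$ over $\Sigma$. A *membership query* asks whether $\mathcal A,\mathcal O\models q_T(a)$. An *equivalence query* proposes an arbitrary unary CQ, and is answered by "yes" or by a counterexample $(\mathcal A,a)$. *Polynomial query learnability* requires that, at all times, the total size of the queries posed is polynomial in the sizes of $q_T$, $\mathcal O$, $\Sigma$, and the largest counterexample received so far.

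The algorithm of Funk, Jung, and Lutz [7] approaches the target through increasingly general hypotheses. Given a hypothesis $q$ and a counterexample $p\not\subseteq_{\mathcal O}q$, it computes a *$p$-guided generalization* of $q$. For the class of CQs, this is a CQ $\widehat q$ such that

1. $q\subseteq_{\mathcal O}\widehat q$;
2. $\widehat q\not\subseteq_{\mathcal O}q$;
3. $\widehat q\subseteq_{\mathcal O}q'$ for every CQ $q'$ that contains both $p$ and $q$.

They ask whether their construction has counterparts for CQs and for ontologies with role inclusions. A negative answer would in itself defeat only one algorithm.

**Example 1.** Let $\mathcal O=\{A\sqsubseteq\exists r.A,\ \exists r.A\sqsubseteq A\}$, $q=A(x)$, and $p=r(x,x)$. By Condition 1, $\widehat q$ has no directed $r$-cycle. By Condition 3, it implies $\exists r^n.\top$ for all $n$. Hence an $r$-path leads from $x$ to an instance of $A$, which violates Condition 2. So no guided generalization exists. Nevertheless, rooted unary CQs are polynomial query learnable under $\mathcal O$ (Example 4).

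We show that a relaxed notion, the *guided cover*, is both sufficient and necessary for polynomial query learnability of rooted unary CQs. Consequently, if these queries can be learned at all, then they can be learned through increasingly general hypotheses. Negative counterexamples and large hypotheses are never needed. We then use the characterization to obtain lower bounds for *DL-Lite*$^{\mathcal H}$.

The closest earlier lower bound is the one in [5], which relies on a purpose-built family of $\mathcal{ELI}$ ontologies. Ours leaves the given ontology unchanged and builds all gadgets into the queries. For general concept classes, polynomial query learnability is characterized by certificates [9, 10]. That condition ranges over all labelings of examples, whereas ours concerns the common consequences of two queries.

Our learner follows the version space strategy of [9, 10], and our adversary uses approximate fingerprints [11]. We also use the gap between the randomized and the nondeterministic communication complexity of equality [12], homomorphism duals of paths [13], and the idea of reading bits from an anonymous tree through role inclusions [14].

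Proofs omitted from the main text are in the appendix.

## 2. Preliminaries

**Ontologies.** We use the notation and semantics of [7]. A *Horn ontology* is a finite set of inclusions

$$A_1\sqcap A_2\sqsubseteq B,\quad A_1\sqcap A_2\sqsubseteq\bot,\quad A\sqsubseteq\exists R.B,\quad \exists R.A\sqsubseteq B,\quad R\sqsubseteq S,$$

role disjointness constraints, and functionality assertions. Here $A,A_i,B$ are concept names or $\top$, and $R,S$ are possibly inverse roles. No role name may occur both in a role inclusion and in a functionality assertion. This covers the normal forms of all logics mentioned above. A *DL-Lite*$^{\mathcal H}$ ontology contains only inclusions $A\sqsubseteq B$, $A\sqsubseteq\exists R$, $\exists R\sqsubseteq B$, $R\sqsubseteq S$, and disjointness constraints.

**Queries.** All CQs are unary. We identify a CQ with an ABox that has a distinguished individual. A CQ is *rooted* if it is connected, and *satisfiable* if this ABox is satisfiable w.r.t. $\mathcal O$. A CQ that has a homomorphism into some model of $\mathcal O$ can be made satisfiable, preserving equivalence, by identifying the variables that functionality forces to be equal. We write $C(y)$ for a fresh copy of the CQ $C$ whose answer variable is $y$.

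Let $Q_n$ be the set of rooted CQs over $\Sigma$ with variables among $x_1,\dots,x_n$ and answer variable $x_1$. Then $|Q_n|\le 2^\kappa$ for $\kappa=n^2(|\Sigma|+1)$.

**Universal models.** The universal model $\mathcal U_p$ of a satisfiable CQ $p$ is obtained by adding all entailed atoms over $\mathsf{var}(p)$ and attaching to each variable a tree of *anonymous* elements. These trees have outdegree at most $||\mathcal O||$ and use only symbols from $\mathcal O$. We call $p$ *saturated* if it is the restriction of $\mathcal U_p$ to $\mathsf{var}(p)$. A *match* of $q$ in $\mathcal U_p$ is a homomorphism that preserves the answer variable. We use three standard facts, compare [7, Lemmas 16–20].

- **(U1)** $\mathcal U_p$ is a model of $\mathcal O$, and every homomorphism from $p$ to a model of $\mathcal O$ extends to $\mathcal U_p$. Thus $p\subseteq_{\mathcal O}q$ iff $q$ has a match in $\mathcal U_p$. We then say that $p$ *entails* $q$.
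- **(U2)** If $p$ is saturated and $h$ is a match of a rooted CQ $q$ in $\mathcal U_p$, then the restriction of $p$ to the variables in the image of $h$ entails $q$.
- **(U3)** If disjoint satisfiable ABoxes are linked by role names that do not occur in $\mathcal O$, then the result is satisfiable. Its universal model is obtained by linking their universal models in the same way.

Fact (U2) is where the normal form matters: the tree below a variable is implied by the concept names at that variable.

## 3. Guided Covers

We relax guided generalizations in three ways. Several queries may share the work, Condition 3 is required only up to a size bound, and Condition 1 is tested only against a given list of queries.

**Definition 2.** An *instance* $I=(\mathcal O,p,q,\mathcal E,n)$ consists of a Horn ontology $\mathcal O$, satisfiable rooted CQs $p\not\subseteq_{\mathcal O}q$, a finite set $\mathcal E$ of rooted CQs not entailed by $q$, and a number $n$ written in unary.

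1. A *common consequence* is a rooted CQ with at most $n$ variables that is entailed by both $p$ and $q$.
2. A CQ is *admissible* if it is satisfiable and entails neither $q$ nor any member of $\mathcal E$.
3. A *guided cover* is a set $\mathcal G$ of admissible CQs such that every common consequence is entailed by some member of $\mathcal G$.

The size of a cover is the total size of its members. Covers always exist, since one can take the common consequences themselves, made satisfiable. If $\widehat q$ is a satisfiable $p$-guided generalization of $q$, then $\{\widehat q\}$ is a guided cover for all $\mathcal E$ and $n$. Our main result is the following.

**Theorem 3.** *For every class $\mathbb O$ of Horn ontologies, the following are equivalent.*

1. *Rooted unary CQs are polynomial query learnable under $\mathbb O$.*
2. *Every instance $I$ with ontology in $\mathbb O$ has a guided cover of size polynomial in $||I||$.*
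3. *Point 1 is witnessed by an algorithm whose hypotheses are rooted, have at most $|\mathsf{var}(q_T)|$ variables, and satisfy $q_0\subsetneq_{\mathcal O}q_1\subsetneq_{\mathcal O}\cdots\subseteq_{\mathcal O}q_T$.*

The class $\mathbb O$ may consist of a single ontology. The implication from 3 to 1 is trivial, and the other two are proved in Sections 4 and 5.

**Example 4.** For the ontology of Example 1, restrict $\mathcal U_p$ and $\mathcal U_q$ to the elements at distance less than $n$ from the answer variable, and take the direct product. It has polynomial size because the anonymous trees are paths. Every common consequence maps into it. It is admissible because it maps into both $\mathcal U_p$ and $\mathcal U_q$. Hence Point 2 holds.

## 4. Exact Learning with Guided Covers

Assume Point 2 of Theorem 3. Given $\mathcal O$, $\Sigma$, and $n$, choose $N\ge4n$ such that every instance $(\mathcal O,p,q,\mathcal E,n)$ with $p,q\in Q_n$, $\mathcal E\subseteq Q_n$, and $|\mathcal E|\le(\kappa+1)^3$ has a cover of size at most $N/2$. We can take $N$ polynomial in $||\mathcal O||+|\Sigma|+n$.

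Let $V\subseteq Q_n$ be non-empty. For a satisfiable CQ $g$ over $\Sigma$ with at most $N$ variables, let $\mu(g)$ be the fraction of $V$ that $g$ entails. We call $g$ *heavy* if $\mu(g)>1-1/N$ and *light* if $\mu(g)<1/N$. The set $V$ is *polarized* if every such $g$ is heavy or light.

**Lemma 5.** *If $V$ is polarized and some CQ is heavy, then there is a heavy $q\in Q_n$ that is entailed by all heavy CQs.*

The learner is Algorithm 1. Its subroutine `minimize` restricts a counterexample to $\Sigma$, saturates it, and poses it as a membership query. It then deletes non-answer variables, one at a time, for as long as some deletion is answered "yes".

**Algorithm 1.** Learning rooted unary CQs

```
q_H := the one-variable CQ with all atoms over Σ;  n := 1
while the equivalence query q_H returns a counterexample p do
    minimize(p)
    repeat
        V := members of Q_n that agree with all membership answers
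        if V is empty then n := n + 1
        else if some g is neither heavy nor light then
            pose the membership query g
        else
            q_H := the CQ from Lemma 5
            pose the membership query q_H
    until the last case applied and the answer was "yes"
return q_H
```

Every hypothesis is contained in $q_T$, so all counterexamples are positive and satisfiable. Since $V$ contains a copy of $q_T$ once $n=|\mathsf{var}(q_T)|$, the counter never exceeds this value.

By (U2), a rooted CQ that agrees with the answers given during `minimize` has at least as many variables as the minimized counterexample. So whenever $V\neq\emptyset$, all minimized counterexamples have at most $n$ variables and are heavy, and Lemma 5 applies. All earlier hypotheses but possibly the first are heavy too, and the first is contained in every CQ over $\Sigma$. Each new hypothesis therefore contains both its predecessor and the last counterexample, and is strictly more general than its predecessor.

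It remains to count queries. A membership query that is neither heavy nor light removes at least a fraction $1/N$ of $V$, and so does a negative answer for $q_H$. After a positive answer, the algorithm stops or obtains a minimized counterexample that does not entail $q_H$. If this counterexample has more than $n$ variables, then $V$ becomes empty. Otherwise it is light by Lemma 5, and less than a fraction $1/N$ of $V$ survives. Hence there are $O(\kappa N)$ rounds for each $n$, which proves Point 3.

## 5. The Lower Bound

We now show that an instance without small covers is an obstacle for every learner.

**Theorem 6.** *Let $I=(\mathcal O,p,q,\mathcal E,n)$ be an instance and $N=2^\ell\ge4$. Let $\mathcal M$ be a finite non-empty set of common consequences such that no admissible CQ with at most $N$ variables entails more than $|\mathcal M|/N^2$ of them. Then every learner for rooted unary CQs under $\mathcal O$ has a run in which the total size of its queries exceeds $N-2$, while the target and all counterexamples so far have size polynomial in $||I||+\ell$. The signature consists of the symbols of $I$ and nine further role names.*

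This yields the implication from Point 1 to Point 2 of Theorem 3. Given a polynomial learner, there is a power of two $N$, polynomial in $||I||$, for which the conclusion of Theorem 6 is false. So for every finite non-empty set of common consequences, some admissible CQ with at most $N$ variables entails a fraction $1/N^2$ of it. We may restrict this CQ to the symbols of $I$. Greedy selection now covers all common consequences in $O(\kappa N^2)$ steps.

The proof of Theorem 6 has two stages. We first construct CQs $P_0,P_1$ that act as the values of a bit: a small ABox that satisfies many targets must satisfy one of them. We then let the targets compare two strings of such bits through a hash function. Role names in sans serif are fresh.

For a satisfiable ABox $\mathcal A$ with at most $N$ individuals, let $W(\mathcal A)$ consist of those $M\in\mathcal M$ that hold at some individual at which neither $q$ nor a member of $\mathcal E$ holds. Each such individual makes $\mathcal A$ an admissible CQ. Therefore

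$$|W(\mathcal A)|\le|\mathcal M|/N.$$

**Forcing a bit.** We start by replacing $\mathcal E$ with a single CQ. Discard the members that have no homomorphism into a model of $\mathcal O$, make the others satisfiable, and call them $E_1,\dots,E_e$.

The CQ $E(x)$ consists of an $\mathsf{opt}$-path $x,k_0,\dots,k_e$ and, for $1\le j\le e$, an $\mathsf{arg}$-edge from $k_j$ to a fresh copy of $E_j$. Obtain $K_i(x)$ from $E(x)$ by deleting the copy of $E_i$ and redirecting the $\mathsf{arg}$-edge of $k_i$ to $x$. Set

$$K=K_1(x)\wedge\dots\wedge K_e(x),\qquad D=q\wedge K,\qquad T=p\wedge K.$$

For CQs $C_0,C_1$, let $\mathrm{Pair}(C_0,C_1)$ have answer variable $z$ and consist of the following, for both $\sigma\in\{0,1\}$:

$$\begin{gathered}\mathsf{slot}_\sigma(z,x_\sigma),\quad \mathsf{slot}_\sigma(z,y_\sigma),\quad D(c_\sigma),\quad C_\sigma(x_\sigma),\quad T(y_\sigma),\\ \mathsf{on}(c_\sigma,x_\sigma),\quad \mathsf{on}(x_\sigma,y_{1-\sigma}),\quad \mathsf{on}(y_\sigma,y_{1-\sigma}).\end{gathered}$$

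Let $\pi_0=\mathrm{Pair}(D,T)$ and $\pi_1=\mathrm{Pair}(T,D)$. The CQ $\mathrm{Gate}(C)$ has answer variable $x$ and consists of

$$\begin{gathered}\mathsf{in}(x,z),\quad \mathsf{in}(x,z'),\quad \mathsf{succ}(c,z),\quad \mathsf{succ}(z,z'),\quad \mathsf{succ}(z',z'),\\ \mathrm{Pair}(E,E)(c),\quad C(z),\quad \pi_0(z').\end{gathered}$$

Intuitively, $y_\sigma$ is a spare for $x_\sigma$ that becomes usable once the other slot satisfies $D$. Likewise, $z'$ is a spare for $z$ that becomes usable once both slots satisfy $E$. Finally, set

$$P_\sigma=\mathrm{Gate}(\pi_\sigma),\qquad G_M=\mathrm{Gate}(\mathrm{Pair}(M\wedge K,M\wedge K))\quad\text{for }M\in\mathcal M.$$

**Lemma 7.**

1. *$P_0$ and $P_1$ are satisfiable and entail every $G_M$.*
2. *Neither of $P_0,P_1$ entails the other.*
3. *Let $\mathcal A$ be satisfiable with at most $N$ individuals and let $M\notin W(\mathcal A)$. Wherever $G_M$ holds in $\mathcal U_{\mathcal A}$, so does $P_0$ or $P_1$.*

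**The counterexamples.** Let $\lambda=2\ell^2+1$, $L=2\lambda$, and $m=\ell L$. For $1\le j\le m$, let $\iota(j)\in\{1,\dots,L\}$ be congruent to $j$ modulo $L$.

The CQ $\mathrm{Tab}$ has variables $X_j$ for $0\le j<m$, $Y_j$ for $1\le j\le m$, and $Z_j$ for $0\le j\le m$. Those with index $j$ form *level* $j$. It also has variables $v_i,d_i$ for $1\le i\le L$. Its answer variable is $X_0$, and it consists of

- all $\mathsf{next}$-edges from level $j-1$ to level $j$, except the one from $X_{j-1}$ to $Z_j$;
- a $\mathsf{test}$-edge to $v_{\iota(j)}$ from every variable on level $j\ge1$;
- a $\mathsf{test}$-edge to $d_{\iota(j)}$ from every variable on level $j\ge1$ other than $Y_j$;
- $P_0(d_i)\wedge P_1(d_i)$ for all $i$.

For $b\in\{0,1\}^L$, let

$$\mathcal A_b=\mathrm{Tab}\wedge\bigwedge_iP_{b_i}(v_i).$$

It is satisfiable by (U3). We call $b$ *diagonal* if its two halves are equal.

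**The targets.** Let $\eta=(\eta_1,\dots,\eta_\ell)$ be a tuple of vectors from $\{0,1\}^\lambda$, and let $\gamma\in\{0,1\}^m$ be the concatenation $\eta_1\eta_1\cdots\eta_\ell\eta_\ell$.

The branching program $B_\eta$ has a variable $\nu=(j,\sigma,\tau)$ for each level $1\le j\le m$, *letter* $\sigma\in\{0,1\}$, and *parity* $\tau\in\{0,1\}$, where $\tau=0$ is required if $L$ divides $j$. Its source is $X_0$, with level and parity $0$. For each $\nu=(j,\sigma,\tau)$, it contains

- $\mathsf{next}(\nu',\nu)$ for each of its variables $\nu'$ with level $j-1$ and parity $\tau-\gamma_j\sigma \bmod 2$;
- $\mathsf{test}(\nu,v_{\iota(j)})$, $\mathsf{test}(\nu,d_\nu)$, and $P_{1-\sigma}(d_\nu)$, with $d_\nu$ fresh.

We say that $\eta$ *accepts* $b$ if $B_\eta$ has a path from $X_0$ to level $m$ whose $j$-th letter is $b_{\iota(j)}$, for all $j$. This holds iff each $\eta_i$ has the same inner product modulo 2 with both halves of $b$. So a diagonal $b$ is accepted by all $\eta$, and any other $b$ by a fraction $1/N$ of them. The targets are the rooted CQs

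$$t_{M,\eta}=\mathrm{Tab}\wedge B_\eta\wedge\bigwedge_iG_M(v_i).$$

Both $t_{M,\eta}$ and $\mathcal A_b$ have size polynomial in $||I||+\ell$. Fractions of targets refer to the pairs $(M,\eta)$.

**Lemma 8.** *$\mathcal A_b$ entails $t_{M,\eta}$ iff $\eta$ does not accept $b$.*

**Lemma 9.** *Every membership query with at most $N$ individuals has an answer that is wrong for at most a fraction $1/N$ of the targets.*

**Lemma 10.** *For every CQ $H$ with at most $N$ variables, some $\mathcal A_b$ is a counterexample to $H$ for all but at most a fraction $1/N$ of the targets.*

*Proof of Theorem 6.* The oracle answers according to Lemmas 9 and 10 while the total size of the queries is at most $N-2$. At least a fraction $2/N$ of the targets remains consistent with all answers. Let $t_{M,\eta}$ be one of them. Since $\lambda>\ell$, the tuple $\eta$ accepts some non-diagonal $b$. Only a fraction $1/N$ of all tuples accepts this $b$, so by Lemma 8 two inequivalent targets remain. Hence the learner cannot stop before it exceeds the bound. ❑

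## 6. DL-Lite with Role Inclusions

By Theorem 3, a lower bound for all learners requires only a suitable pair of queries. An ontology has *depth* at most $d$ if the anonymous trees in its universal models have depth at most $d$.

**Theorem 11.**

1. *There is a fixed DL-Lite$^{\mathcal H}$ ontology under which rooted unary CQs are not polynomial query learnable. Under this ontology, for every $k$ there are rooted CQs $p\not\subseteq_{\mathcal O}q$ with $O(k)$ atoms such that every $p$-guided CQ-generalization of $q$ has at least $2^{k/2}$ variables.*
2. *Let $f:\mathbb N\to\mathbb N$ be non-decreasing. Rooted unary CQs are polynomial query learnable under the DL-Lite$^{\mathcal H}$ ontologies $\mathcal O$ of depth at most $f(||\mathcal O||)$ iff $f$ is bounded.*

In particular, Theorem 7 of [7] does not extend to CQs and *DL-Lite*$^{\mathcal H}$. Both parts rest on one counting argument. For a word $\omega$ of role names, let $\omega(a,u)$ denote an $\omega$-path from $a$ to $u$ with fresh inner variables.

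**Lemma 12.** *Let $\mathcal O$ be an ontology under which all anonymous elements satisfy $A$. Let $\omega_0,\omega_1$ be words of role names such that*

$$q(x)=\mathsf{row}(x,a)\wedge\omega_0(a,u)\wedge\omega_1(a,u)$$

*is satisfiable and $A$ is empty in $\mathcal U_q$. Let $p\not\subseteq_{\mathcal O}q$ be rooted and satisfiable, and let $a_1,\dots,a_k$ be $\mathsf{row}$-successors of its answer variable. Assume that for every $c\in\{0,1\}^k$, some element of $\mathcal U_p$ is reached from each $a_i$ by an $\omega_{c_i}$-path. Let*

$$\mathcal E=\{\exists\mathsf{row}.\exists\omega_0.A,\ \exists\mathsf{row}.\exists\omega_1.A\},\qquad n=1+2k+k^2|\omega_0\omega_1|.$$

*Then every guided cover for $(\mathcal O,p,q,\mathcal E,n)$ has at least $2^{k/2}$ variables in total.*

*Proof.* For each matrix $w\in\{0,1\}^{k\times k}$, the CQ

$$M_w(x)=\bigwedge_i\mathsf{row}(x,y_i)\wedge\bigwedge_{i,j}\omega_{w_{ij}}(y_i,u_j)$$

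is a common consequence. Let $g$ be admissible. A match of $M_w$ in $\mathcal U_g$ sends each $y_i$ to a variable of $g$, since $\mathsf{row}$ is fresh. It does the same with each $u_j$, since $g$ entails no member of $\mathcal E$. These $2k$ variables determine $w$, as otherwise $g$ would entail $q$. Hence every cover $\mathcal G$ satisfies

$$2^{k^2}\le\sum_{g\in\mathcal G}|\mathsf{var}(g)|^{2k}\le\Big(\sum_{g\in\mathcal G}|\mathsf{var}(g)|\Big)^{2k}.\qquad ❑$$

*Proof of Theorem 11.* For Point 1, take the following inclusions, for $i\in\{0,1,2\}$ and $\sigma\in\{0,1\}$:

$$\begin{gathered}A\sqsubseteq\exists g_i,\quad\exists g_i^-\sqsubseteq A,\\ g_\sigma\sqsubseteq r_\sigma,\quad g_\sigma\sqsubseteq r,\quad g_\sigma\sqsubseteq s,\quad g_2\sqsubseteq s,\quad g_2^-\sqsubseteq s.\end{gathered}$$

Let $\omega_\sigma=r^{2k}r_\sigma s^{2k}$. Let $p$ consist of an $r$-path $z_0,\dots,z_{2k}$, the atom $A(z_{2k})$, and $\mathsf{row}(x,z_{2i})$ for $1\le i\le k$. The tree below $z_{2k}$ consists of the words over $\{0,1,2\}$.

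From $z_{2i}$, the prefix $r^{2k}r_\sigma$ leads to the binary words of length $2i+1$ that end in $\sigma$. An $s$-step appends a letter or deletes a final $2$, so it never changes letter $2i+1$. Thus $p\not\subseteq_{\mathcal O}q$.

Given $c\in\{0,1\}^k$, choose $u\in\{0,1\}^{2k+1}$ whose letter $2i+1$ is $c_i$, for all $i$. An $\omega_{c_i}$-path from $z_{2i}$ descends to $u$ and spends its remaining $2i$ steps alternating between $u2$ and $u$. Lemma 12 and Theorem 3 now give Point 1.

For Point 2, if $f$ is bounded, then $\{\mathcal U_p\times\mathcal U_q\}$ is a cover of polynomial size. Otherwise, take $d,j\ge1$ and $k=dj$. Fix a bijection

$$\delta:\{1,\dots,d\}\times\{1,\dots,j\}\to\{2d,4d,\dots,2dk\},$$

and let $\omega_\sigma=r_{\sigma,1}\cdots r_{\sigma,2dk+d}$. For $1\le i\le d$, $c\in\{0,1\}^j$, and all $\sigma,\tau$, the ontology contains

- $A_{i-1}\sqsubseteq\exists g_{i,c}$, $\ \exists g_{i,c}^-\sqsubseteq A_i$, and $A_i\sqsubseteq A$;
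- $A_d\sqsubseteq\exists g$, $\ \exists g^-\sqsubseteq A$, $\ g\sqsubseteq r_{\sigma,\tau}$, and $g^-\sqsubseteq r_{\sigma,\tau}$;
- $g_{i,c}\sqsubseteq r_{\sigma,\tau}$, unless $\tau=\delta(i,\beta)+i$ for some $\beta$ with $c_\beta\ne\sigma$.

Let $p$ consist of a path $z_{2dk},\dots,z_0$ whose edges carry all roles $r_{\sigma,\tau}$, the atom $A_0(z_0)$, and all atoms $\mathsf{row}(x,z_{\delta(i,\beta)})$.

The elements at depth $d$ below $z_0$ correspond to the $d\times j$ bit matrices. An $\omega_\sigma$-path from $z_{\delta(i,\beta)}$ descends to such an element and then takes an even number of steps along its $g$-edge. Its possible endpoints are exactly the matrices whose entry $(i,\beta)$ is $\sigma$. By Lemma 12, covers have size at least $2^{dj/2}$, while the instance has size $2^j\cdot\mathrm{poly}(d,j)$.

The ontology has depth $d+1$, so it belongs to the class for all large $j$. Since $d$ is arbitrary, no polynomial bounds the size of covers, and Theorem 3 applies. ❑

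## 7. Conclusions and Future Work

For rooted unary CQs, generalization guided by counterexamples reaches exactly as far as polynomial query learnability, once guided generalizations are relaxed to covers. Our results do not characterize polynomial *time* learnability, since Algorithm 1 searches an exponential space. They also do not cover $\mathcal{ELI}$ queries, since the targets of Section 5 have cycles. It would be interesting to know whether Point 2 of Theorem 3 is decidable for a given *DL-Lite*$^{\mathcal H}$ or $\mathcal{EL}$ ontology.

## A. Proofs for Section 4

*Proof of Lemma 5.* Call a heavy CQ *minimal* if it is saturated and deleting any non-answer variable makes it light. Since $V$ is polarized, every heavy CQ entails a minimal one. Say that $t\in V$ *fills* $g$ if $g$ entails $t$ and the image of every match of $t$ in $\mathcal U_g$ contains $\mathsf{var}(g)$.

*Claim 1.* Up to renaming, all minimal CQs are in $Q_n$. There is a set $S\subseteq V$ with $|S|\le\kappa+1$ such that each of them is filled by a member of $S$.

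Let $g$ be minimal and $y$ a non-answer variable. If some match of $t$ misses $y$, then by (U2), $t$ is entailed by the light CQ obtained by deleting $y$. This happens for less than a fraction $1/N$ of $V$.

Suppose that $g$ has $n$ distinct non-answer variables. As $(n+1)/N<1$, some $t\in V$ has a match whose image contains all of them and the answer variable. This is impossible for $t\in Q_n$. So $g$ has at most $n$ variables, and it is filled by at least a fraction $1-n/N\ge1/2$ of $V$. In particular, $g$ is rooted.

By averaging, for any set of minimal CQs in $Q_n$, some $t\in V$ fills at least half of them. Repeating this choice at most $\kappa+1$ times yields $S$.

*Claim 2.* There are a minimal $q$ and a set $\mathcal E\subseteq Q_n$ of at most $(\kappa+1)^3$ CQs not entailed by $q$ such that every heavy CQ entails $q$ or a member of $\mathcal E$.

Start with $\mathcal E=\emptyset$. At any time, let $\mathcal K$ be the set of minimal CQs that entail no member of $\mathcal E$. To *test* a CQ $F$, check whether all members of $\mathcal K$ entail it. If so, $F$ *passes*. Otherwise, add $F$ to $\mathcal E$. In both cases $\mathcal K$ stays non-empty.

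A *specialization* of $F$ is obtained by identifying two of its variables or by adding one missing $\Sigma$-atom over its variables. For each $t\in S$ in turn, test $t$. If it passes, set $F=t$ and test the specializations of $F$ one after another. As soon as one passes, replace $F$ by it and start on its specializations. When all specializations of the current $F$ have failed, set $F_t=F$.

Each $F$ has at most $\kappa$ specializations. Each replacement adds an equality or an atom over $\mathsf{var}(t)$, so there are at most $\kappa$ replacements. Hence $|\mathcal E|\le(\kappa+1)^3$.

Choose $q$ in the final $\mathcal K$ and $t\in S$ that fills $q$. As $q$ entails $t$, we have $t\notin\mathcal E$, so $t$ passed. All members of $\mathcal K$ entail $F_t$. Let $h$ be a match of $F_t$ in $\mathcal U_q$. Since $q$ entails no specialization of $F_t$, the map $h$ is injective, and every atom of $\mathcal U_q$ over its image comes from an atom of $F_t$.

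Composing the natural homomorphism from $t$ to $F_t$ with $h$ gives a match of $t$, so the image of $h$ contains $\mathsf{var}(q)$. Thus $h^{-1}$ is a homomorphism from $q$ to $F_t$, and all members of $\mathcal K$ entail $q$. Every other minimal CQ entails a member of $\mathcal E$. This proves Claim 2.

Now suppose that some heavy CQ does not entail $q$. Then some minimal $p\in Q_n$ does not entail $q$, and $(\mathcal O,p,q,\mathcal E,n)$ is an instance. Take a cover $\mathcal G$ of size at most $N/2$, and drop all atoms outside $\Sigma$. Since $p$ and $q$ are heavy, at least half of $V$ consists of common consequences. Hence some $g\in\mathcal G$ has $\mu(g)\ge1/N$ and is heavy. But $g$ is admissible, which contradicts Claim 2. ❑

## B. Proofs for Section 5

By (U3), a rooted CQ that does not use the roles that link the parts of an ABox can be evaluated within a single part. We use this throughout.

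*Proof of Lemma 7.* Point 1 follows from (U3) and the fact that $D$ and $T$ entail $M\wedge K$.

For Point 2, $T$ does not entail $D$ because $p$ does not entail $q$. Moreover, $D$ does not entail $E$. A match would send the $\mathsf{opt}$-path of $E$ to that of some $K_i$, and then $q$ would entail $E_i$.

In $\pi_0$, both $\mathsf{slot}_1$-successors of $z$ carry $T$, so $\pi_0$ does not entail $\pi_1$. Nor does it entail $\mathrm{Pair}(E,E)$. Of the two $\mathsf{slot}_0$-successors of $z$, the variable $x_0$ carries $D$ and so fails $E$. The other one, $y_0$, has only the $\mathsf{on}$-predecessors $x_1$ and $y_1$, which carry $T$ and so fail $D$. Symmetrically, $\pi_1$ entails neither $\pi_0$ nor $\mathrm{Pair}(E,E)$.

In $P_0$, both $\mathsf{in}$-successors of $x$ carry $\pi_0$, so $P_0$ does not entail $P_1$. A match of $P_0$ in $\mathcal U_{P_1}$ would have to send $z$ to $z'$. But neither $\mathsf{succ}$-predecessor of $z'$ satisfies $\mathrm{Pair}(E,E)$.

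For Point 3, let $h$ be a homomorphism from $G_M$ to $\mathcal U_{\mathcal A}$, and consider the variables of the pair at $z$. Each $h(x_\sigma)$ is an individual that satisfies $M\wedge K$. As $M\notin W(\mathcal A)$, it satisfies $q$ or some $E_i$. Together with $K$, this gives $D$ or $E$. There are three cases.

- If $h(x_0)$ satisfies $D$, then sending $c_1$ to $h(x_0)$ and $x_1$ to $h(y_1)$ shows that $h(z)$ satisfies $\pi_0$. So $h(x)$ satisfies $P_0$.
- If $h(x_1)$ satisfies $D$, then symmetrically $h(x)$ satisfies $P_1$.
- Otherwise $h(z)$ satisfies $\mathrm{Pair}(E,E)$. Sending $c$ to $h(z)$, and both $z$ and $z'$ to $h(z')$, shows that $h(x)$ satisfies $P_0$. ❑

We next describe when $\mathcal A_b$ entails an arbitrary CQ $H$. The *cells* of $H$ are the connected components that remain when all $\mathsf{next}$- and $\mathsf{test}$-atoms are deleted. We view the deleted atoms as edges between cells. A *port* is a variable that occurs in a deleted atom or is the answer variable. A cell *fits* a CQ $C$ if it has a homomorphism to $\mathcal U_C$ that sends all its ports to the answer variable of $C$.

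In $\mathcal A_b$, let the *content* of $X_j,Y_j,Z_j$ be $\top$, that of $v_i$ be $P_{b_i}$, and that of $d_i$ be $P_0\wedge P_1$. By (U3), $\mathcal A_b$ entails $H$ iff there is a *placement*. This is a map from cells to these variables that preserves edges, sends the cell of the answer variable to $X_0$, and sends each cell to a variable whose content it fits.

A cell is *$\sigma$-open* if it has a $\mathsf{test}$-edge to a cell that does not fit $P_\sigma$. A *$b$-run* of length $j\le m$ is a $\mathsf{next}$-path $C_0,\dots,C_j$ of cells such that $C_0$ contains the answer variable and $C_i$ is $b_{\iota(i)}$-open for $1\le i\le j$. It is *complete* if $j=m$.

**Lemma 13.**

1. *If $H$ has a complete $b$-run, then $\mathcal A_b$ does not entail $H$.*
2. *If $H$ has no complete $b$-run and some $\mathcal A_{b'}$ entails $H$, then $\mathcal A_b$ entails $H$.*

*Proof.* For Point 1, a placement sends $C_j$ to level $j$. It cannot use $Y_j$, whose only $\mathsf{test}$-successor is $v_{\iota(j)}$. There is no edge from $X_{j-1}$ to $Z_j$, so by induction $C_j$ is sent to $X_j$. But $X_m$ does not exist.

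For Point 2, modify a placement for $b'$ as follows. A cell at $v_i$ or $d_i$ goes to $v_i$ if it fits $P_{b_i}$, and otherwise to $d_i$, whose content it fits in any case. A cell on level $j$ goes

- to $X_j$ if it ends a $b$-run of length $j$;
- otherwise to $Y_j$ if $j\ge1$ and it is not $b_{\iota(j)}$-open;
- otherwise to $Z_j$.

As there is no complete run, $X_m$ is not needed. No $\mathsf{next}$-edge goes from $X_{j-1}$ to $Z_j$, since its endpoint would be open and would extend a run. No $\mathsf{test}$-edge goes from $Y_j$ to $d_{\iota(j)}$, since its source would be open. Hence all edges are preserved. ❑

*Proof of Lemma 8.* If $\eta$ accepts $b$, then by Point 2 of Lemma 7 the accepting path is a complete $b$-run of $t_{M,\eta}$, and Lemma 13 applies.

Otherwise, map $\mathrm{Tab}$ identically and use Point 1 of Lemma 7 for $G_M(v_i)$. Consider $\nu=(j,\sigma,\tau)$. If $\sigma\neq b_{\iota(j)}$, send $\nu$ to $Y_j$ and $d_\nu$ to $v_{\iota(j)}$. If $\sigma=b_{\iota(j)}$, send $d_\nu$ to $d_{\iota(j)}$. In this case, send $\nu$ to $X_j$ if it is reached from $X_0$ by a path whose letters agree with $b$, and to $Z_j$ if not. This is a match, and $X_m$ is not needed because $\eta$ does not accept $b$. ❑

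*Proof of Lemma 9.* Let $(\mathcal A,a)$ be the query. If $\mathcal A$ is unsatisfiable, answer "yes". If every target that holds has $M\in W(\mathcal A)$, answer "no".

Otherwise, let $h$ be a match of some $t_{M,\eta}$ with $M\notin W(\mathcal A)$. We show that "yes" is a suitable answer. By Point 3 of Lemma 7, there is a $b$ such that each $h(v_i)$ satisfies $P_{b_i}$. Thus $(\mathcal A,a)$ entails $\mathcal A_b$. If $b$ is not diagonal, then by Lemma 8 at most a fraction $1/N$ of the targets fails.

If $b$ is diagonal, then every target $t_{M',\eta'}$ holds. Let $\nu_1,\dots,\nu_m$ be the accepting path for $b$ in $B_\eta$. Map $\mathrm{Tab}$ by $h$, and use Point 1 of Lemma 7 for $G_{M'}(v_i)$. Send each variable $\nu=(j,\sigma,\tau)$ of $B_{\eta'}$ to $h(\nu_j)$. Send $d_\nu$ to $h(d_{\nu_j})$ if $\sigma=b_{\iota(j)}$, and to $h(v_{\iota(j)})$ otherwise. In both cases the image of $d_\nu$ is a $\mathsf{test}$-successor of $h(\nu_j)$ that satisfies $P_{1-\sigma}$. ❑

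*Proof of Lemma 10.* By Lemma 8, we are done if $H$ holds on some diagonal $\mathcal A_b$ or fails on some non-diagonal one. Suppose that neither is the case. By Point 2 of Lemma 13, $H$ has a complete $uu$-run for every $u\in\{0,1\}^\lambda$.

Fix one such run for each $u$, and record its cells at positions $\lambda,2\lambda,\dots,2\ell\lambda$. There are at most $N^{2\ell}=2^{2\ell^2}<2^\lambda$ possible records, so two distinct strings $u,w$ have the same one.

The recorded positions cut both runs into $2\ell$ segments, which alternately read the first and the second half of the bit string. Take the segments of the first kind from the $uu$-run and those of the second kind from the $ww$-run. They agree at their endpoints and form a complete $uw$-run. By Point 1 of Lemma 13, $H$ fails on the non-diagonal $\mathcal A_{uw}$, a contradiction. ❑
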